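# A Trichotomy for Bottom Sets of Minor-Closed Relational Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bottom set for a language of relational features is a set of atoms whose subfeatures of length at most $n$ are, up to renaming, exactly those that the language permits. Železný asked when a polynomial bottom set can be constructed. I consider non-degenerate untyped templates, and languages that confine each component of a feature's variable-sharing graph to a fixed proper minor-closed class. The least size of a bottom set is then always $n^{O(1)}$, $n^{\Theta(\log n)}$ or $2^{\Theta(n)}$. It is exponential whenever the class contains all ladders. If it is not exponential, it is polynomial exactly when the class excludes a tree, and a bottom set can then be computed in polynomial time. The same trichotomy holds for the faithful universal graphs of every proper minor-closed class that is closed under disjoint unions.

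## 1 Introduction

Suppose that a relational learner may use features such as

```
bond(A,B),bond(B,C),bond(C,A)
bond(A,B),bond(B,D),bond(D,E),bond(E,A)
```

but that no two rings of a feature may share a bond. Each line obeys the restriction, while their union does not. To store all permitted features as subsets of one small set of atoms, we must let them overlap, and an overlap may create a forbidden feature. Železný [15] calls such a set a *bottom set*, proposes it as a basis for feature construction, and asks when a polynomial one can be constructed. Later work builds tree-like features from blocks instead [11]. Here I return to the original question.

**Definition 1.** *A* template *is a finite set of predicate symbols of positive arities, with each argument place declared an input or an output. It is* non-degenerate *if it has an input place, an output place and a predicate of arity at least two. A* feature *is a non-empty finite set of atoms, with only variables as arguments, in which every variable occupies both an input place and an output place. Its* shape *is the graph on its variables in which two are adjacent if they occur in a common atom.*

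These are the templates of [15] that have a single type. Throughout, $\mathcal C$ is a fixed minor-closed class of finite simple graphs which contains $K_1$ and is *proper*, that is, omits some graph.

**Definition 2.** *The language $E_{\mathcal C}$ consists of the features whose shape has all its components in $\mathcal C$. A* bottom set *for length $n$ is a finite set $\bot$ of atoms such that a feature with at most $n$ atoms belongs to $E_{\mathcal C}$ iff it is a subset of $\bot$ up to renaming of variables.*

I impose the condition on all lengths up to $n$, as the proof of Theorem 1 in [15] requires. Possible choices of $\mathcal C$ include paths, forests, outerplanar graphs, planar graphs and graphs of bounded treewidth. Most of the work concerns the following graph version.

**Definition 3.** *A* bottom graph *for $n$ is a finite graph whose connected subgraphs with at most $n$ vertices are, up to isomorphism, exactly the connected members of $\mathcal C$ with at most $n$ vertices. Its least number of vertices is denoted $b(n)$.*

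Informally, the main result is that $b(n)$ has only three possible growth rates, and that ladders and trees are what force the larger two (Theorems 1 and 2). Theorem 3 transfers this to bottom sets.

Bottom graphs are a local form of *faithful universal graphs*, which must themselves belong to $\mathcal C$. Their size is known for particular classes. It is $n^{\Theta(\log n)}$ for trees [5, 7], and exponential for outerplanar and planar graphs [2]. Bastide et al. [1] show that it is polynomial for bounded treedepth and for pathwidth one. They show that it is exponential for pathwidth or treewidth $k\ge2$, and for $K_t$-minor-free graphs with $t\ge4$. They also prove an exponential bound for planar graphs inside any proper minor-closed class, which the present results do not imply. I know of no earlier classification covering all proper minor-closed classes.

## 2 The Ladder Theorem

Call $\mathcal C$ *tame* if $\liminf (\log b(n))/n=0$. A proper minor-closed class has $2^{O(n)}$ unlabelled members with at most $n$ vertices [4], and their disjoint union is a bottom graph. So $b(n)=2^{\Theta(n)}$ unless $\mathcal C$ is tame.

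Tameness forces many graphs to overlap. Using one such graph to supply forbidden connections in another is an idea of [1, 10].

**Lemma 1.** *Let $\mathcal C$ be tame, and fix positive integers $C,s,t$. For infinitely many $m$, every family of connected members of $\mathcal C$, each with at most $Cm$ vertices and a list of $s$ distinguished vertices, splits into at most $2^{m/2}$* bundles. *The graphs of a bundle can be embedded in one graph so that their lists coincide and the union of any $t$ of them belongs to $\mathcal C$.*

*Proof.* As $b$ is non-decreasing, $b(tCm)^s\le2^{m/2}$ for infinitely many $m$. Embed the family in a smallest bottom graph for $tCm$, and sort it by the images of the lists. The unions in question are connected and have at most $tCm$ vertices. □

The next lemma is an instance of Pták's lemma on convex means [13]. I include a direct proof.

**Lemma 2.** *Let $z,e_0\ge0$ and $\Lambda\ge2$ be integers, and let $\delta>0$. There is a probability distribution $\mu$ on finitely many integers $e\ge e_0$ such that $\mu(J)\le\delta$ whenever $J$ indexes sets $Z_e,R_e$ with*

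$$|Z_e|\le z,\qquad |R_e|\le\Lambda^{e+1},\qquad R_e\cap Z_e=\emptyset,\qquad R_e\cap Z_{e'}\ne\emptyset\ \text{ for } e<e'.$$

*Proof.* If $z=0$ then $|J|\le1$, and a uniform distribution works. For $z>0$, average $u\ge2/\delta$ distributions $\mu_1,\dots,\mu_u$ with successive supports. Choose $\mu_j$ by induction for $z-1$ and $\delta/(2\Lambda^{E+1})$, where $E$ is the largest point of the earlier supports ($E=e_0$ if $j=1$).

We may assume that $J$ is a non-empty subset of the support. Let its least element $e$ lie in the support of $\mu_j$. Sort the other $e'\in J$ by a chosen point $v\in R_e\cap Z_{e'}$. There are at most $\Lambda^{e+1}$ classes. Each satisfies the hypothesis for $z-1$ with the sets $Z_{e'}\setminus\{v\}$, because $v$ lies in none of its sets $R_{e'}$. Hence $\mu_{j'}(J)\le\delta/2$ for $j'>j$, and $\mu(J)\le1/u+\delta/2$. □

A *ladder* consists of two disjoint paths of equal length, *rails* 1 and 2, whose corresponding vertices are joined by *rungs*.

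**Theorem 1.** *If the proper minor-closed class $\mathcal C$ contains all ladders, then $b(n)=2^{\Theta(n)}$.*

*Proof.* Suppose that $\mathcal C$ is tame. I decorate ladders as heavily as $\mathcal C$ permits, and then find a heavier decoration in a bundle.

*Step 1: apices.* Given possibly overlapping sets $A_1,A_2$ of new vertices, join $A_j$ completely to rail $j$. Among the pairs for which all resulting graphs belong to $\mathcal C$, choose one maximizing $|A_1|+|A_2|$, with $|A_1|\ge|A_2|$. The maximum exists because $\mathcal C$ excludes some complete bipartite graph.

*Step 2: the frame.* Add $h$ further edges. The $j$-th joins the $j$-th rung from the left to the $j$-th rung from the right, with its ends on prescribed rails. Choose $h$ largest such that, for some prescription, all these graphs with at least $2h$ rungs belong to $\mathcal C$.

Again the maximum exists. At least $h/2$ left ends lie on one rail. Contracting everything beyond the first $h$ rungs to one vertex leads to a ladder minor with at least $h/2$ rungs and an additional apex for that rail. For unbounded $h$ this would contradict Step 1.

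The *frame* $\Phi$ consists of the apices, the first and last $h$ rungs, and the $h$ edges. For a graph $S$ with two rails, obtain $\Phi[S]$ by inserting $S$ in the middle, continuing both rails, and joining $A_j$ to all of rail $j$.

*Step 3: nests.* A *$d$-nest* is a path $u_{-d},\dots,u_d$ with the chords $u_{-j}u_j$ for $1\le j\le d$. The *strip* $S_d(k_1,\dots,k_N)$ has rail 2 equal to $x_1,\dots,x_N$. Its rail 1 runs through $k_1+\dots+k_N$ consecutive $d$-nests. The vertex $x_j$ is adjacent to all vertices of the $j$-th group, which consists of $k_j$ nests. That group and $x_j$ form *level* $j$.

Choose $d$ largest such that all graphs $\Phi[S_d(1,\dots,1)]$ belong to $\mathcal C$. The value $0$ qualifies. A $d$-nest contains a ladder with $d$ rungs whose two rails are both complete to $A_1\cup\{x_j\}$, so Step 1 bounds $d$. Contracting edges of rail 2 shows that every $\Phi[S_d(k_1,\dots,k_N)]$ belongs to $\mathcal C$.

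Fix $t\ge1$ such that $\Phi[S_{d+1}(1,\dots,1)]$ with $t$ levels is not in $\mathcal C$. By the maximality of $h$, there is also an $M\ge1$ such that adding to any $\Phi[S_d(k_1,\dots,k_N)]$ an edge between levels more than $M$ apart gives a graph outside $\mathcal C$.

*Step 4: aligning strips.* Put

$$L=32M^3+1,\quad \Lambda=(2d+1)L+1,\quad C_0=M(L+2M+2),\quad \delta=\frac1{4(2C_0+1)}.$$

Take $\mu$ from Lemma 2 with $z=L$ and $e_0=0$. A word $w_1\dots w_m$ over its support defines a strip of $d$-nests with $m$ *sections* of $L$ levels each. Every level of section $i$ has $\Lambda^{w_i}$ nests. Add one level with a single nest at each end.

Apply Lemma 1 to the graphs $\Phi[S]$, distinguishing $\Phi$ and the two end levels, and allowing unions of $t+2$ graphs. Let $Y$ be a union of at most $t+2$ strips from one bundle, including $S$. It is disjoint from $\Phi$. The choice of $M$ gives:

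(1) *A path in $Y$ with its ends in $S$ and no inner vertex in $S$ joins levels of $S$ that are at most $M$ apart.*

Thus the levels of two vertices of $S$ differ by at most $M$ times their distance in $Y$. Also, every rail of another strip meets every $M$ consecutive levels of $S$.

Let $o_i(S)$ be the rail-2 vertex in the middle level of section $i$. Fix a reference strip $S^0$ in each bundle. For every $S$ in the bundle and every $i$, choose a common vertex of $S$ and $S^0$ within $M$ levels of $o_i(S)$ in $S$. The levels of these vertices in $S^0$ form the *record* of $S$. The first entry is at most $C_0$ levels from the start, and consecutive entries differ by at most $C_0$. So there are at most $(2C_0+1)^m$ records. If $S$ and $S'$ have the same record, then $o_i(S)$ and $o_i(S')$ are at distance at most $2M+4$ in $S\cup S'\cup S^0$.

*Step 5: a deeper nest.* Let $Z_i(S)$ be the set of rail-2 vertices in section $i$. Let $R_i(S)$ be the part of rail 1 within $8M^2$ levels of $o_i(S)$. Then $|R_i(S)|<\Lambda^{w_i+1}$. Call $S$ *good at $i$* if some $S'$ with the same bundle and record has $w'_i<w_i$ and $R_i(S')\cap Z_i(S)=\emptyset$.

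Suppose this holds, and write $R=R_i(S')$. Rail 1 of $S'$ meets $S$ within the $M$ levels just before $o_i(S)$, and within the $M$ levels just after it. Both meeting points are at distance at most $3M+5\le8M$ from $o_i(S')$, so they lie on $R$.

Every vertex of $R$ is at distance at most $8M^2+2M+5\le15M^2$ from $o_i(S)$. Hence $R$ meets $S$ only within $15M^3$ levels of $o_i(S)$. These levels lie in section $i$, so $R$ meets $S$ only on rail 1.

The middle level contains more than $|R|$ nests, so $R$ misses one of them. Some subpath of $R$ therefore joins rail 1 before this nest to rail 1 after it, with no inner vertex in $S$. After contraction, it turns the nest into a $(d+1)$-nest.

By (1), such subpaths for different sections are disjoint. If $S$ were good at $t$ indices, we could contract $\Phi[S]$ with these paths to obtain $\Phi[S_{d+1}(1,\dots,1)]$ with $t$ levels. This graph is not in $\mathcal C$, so every strip is good at fewer than $t$ indices.

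*Step 6: counting.* Sort the words by bundle, record and set of good indices. There are at most $2^m(2C_0+1)^m(m+1)^t$ classes. Within a class, consider an index $i$ that is not good. Pick one strip for each value of $w_i$ that occurs. Their sets $Z_i$ and $R_i$ satisfy the hypothesis of Lemma 2, so these values have total measure at most $\delta$.

Each class thus has $\mu^m$-measure at most $\delta^{m-t}$. This yields $1\le2^{-m}(m+1)^t\delta^{-t}$, which is false for large $m$. □

## 3 The Trichotomy Theorem

Until Theorem 2, assume that $\mathcal C$ is tame. By Theorem 1 it excludes a ladder. I will enlarge its members to saturated countable graphs, and show that their long repetitive parts are periodic.

### 3.1 Generic Graphs

Three known tools are needed.

*Excluded ladders.* Let $\mathrm{td}_2(G)$ be the least number of colours in a colouring of $G$ in which every connected subgraph without a cut vertex has a colour that appears exactly once. A class excluding a ladder as a minor has bounded $\mathrm{td}_2$ [9, Theorem 1]. Let $D\ge1$ be a bound for $\mathcal C$, and put $\kappa=20D$.

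The parameter is monotone under subgraphs and equals its maximum over the blocks. Every block has a vertex whose deletion lowers it. In particular, members of $\mathcal C$ have treewidth less than $D$.

For infinite graphs, take the supremum over finite subgraphs. An infinite block with $\mathrm{td}_2\le e$ still has a vertex whose deletion leaves $\mathrm{td}_2<e$. Otherwise, take a finite subgraph of value $e$ and, for each of its vertices, another one avoiding that vertex. A finite 2-connected subgraph containing all of them would have value greater than $e$.

*Labelled minors.* Finite graphs with vertex labels from a finite set are well-quasi-ordered by the minor relation in which each branch set contains a vertex with the required label [14]. Hence classes closed under this relation, and $\mathcal C$ in particular, are definable in monadic second-order logic (MSO).

Say that $X$ *blocks* $y$ from $z$ in $G\in\mathcal C$ if $X$ separates $y$ from $z$ in every supergraph of $G$ in $\mathcal C$. For $|X|\le\kappa$, this too is MSO-definable. Indeed, fix the edges within $X$. Label each vertex of $G-X$ by its neighbours in $X$, and by whether it is $y$ or $z$. Among these labelled graphs, consider those having a supergraph in $\mathcal C$ with a $y$–$z$ path avoiding $X$. They are closed under labelled minors, since a vertex of the path that lies in no branch set can be absorbed into the preceding one.

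*Types.* A graph may carry distinct named vertices, its *sources*. There will never be more than $\kappa$ of them. *Gluing* forms a disjoint union and identifies equally named sources. Sources may also be renamed or forgotten.

Fix a quantifier rank large enough to express connectivity, membership in $\mathcal C$ and blocking. The *type* of a finite graph with sources is its MSO theory of that rank. There is a finite number $q$ of types, and the type resulting from each operation is determined by the types of the operands [6]. By the pigeonhole principle:

(2) *There are arbitrarily large $j$ for which gluing $j$ graphs of one type gives the same type as gluing $q+1$ of them.*

Subgraphs of a graph with sources contain all its sources, and copies respect their names. The *$n$-age* of such a graph is the set of its subgraphs with at most $n$ non-source vertices, up to isomorphism. Its *age* is the union of its $n$-ages.

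The next definition follows the method of finite forcing [8]. Existentially closed graphs are similarly used to study countable universal graphs in [3].

**Definition 4.** *A* generic graph *is the union $H$ of a chain $H_1\subseteq H_2\subseteq\cdots$ of connected members of $\mathcal C$ with the following properties.*

- *(G1) If a set $X$ of at most $\kappa$ vertices separates $y$ from $z$ in $H$, it blocks $y$ from $z$ in $H_i$ for all large $i$.*
- *(G2) Let $F$ be a finite graph with a source in every component, and prescribe vertices of $H$ as its sources. If every sufficiently large $H_i$ has a supergraph in $\mathcal C$ containing a copy of $F$ on these sources, then $H$ contains such a copy.*
- *(G3) For every finite $X$, every component $K$ of $H-X$ and every choice of sources, the intersections of $H[K\cup X]$ and of $H-K$ with $H_i$ have eventually constant types. These are called the types of the two graphs.*

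Every connected member of $\mathcal C$ is contained in a generic graph. To see this, schedule the countably many requests for paths and copies, including those involving vertices added later. Fulfil a request whenever some supergraph in $\mathcal C$ does so. This gives (G1) and (G2). A diagonal subsequence gives (G3).

A *region* with sources $X$ is a component $K$ of $H-X$, where $H$ is generic. Its type and ages are those of $H[K\cup X]$. If $Y\subseteq K$ is finite and non-empty, the components of $K-Y$ are regions with sources $X\cup Y$. A type is *abundant* there if more than $q$ of them have it.

**Lemma 3.** *Let $\sigma$ be abundant in $K-Y$. Let $F$ be a finite subgraph of any region of type $\sigma$, in any generic graph. Then $K$ contains infinitely many copies of $F$ on the sources $X\cup Y$, disjoint outside those sources.*

*Proof.* The type $\sigma$ records that the region has a neighbour in $Y$. Enlarge $F$ so that its non-source part is connected and has such a neighbour. It is contained in a finite graph of type $\sigma$.

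By (2), arbitrarily many copies of that graph can be glued to a large $H_i$ without leaving $\mathcal C$. Now (G2) supplies arbitrarily many disjoint copies of $F$ in $H$, and hence infinitely many. Their non-source parts avoid $X$ and are connected to $Y$, so they lie in $K$. □

### 3.2 Loops

**Definition 5.** *A* cut *of a generic graph $H$ is a tuple $(A,r,c,K)$, where $A$ is a list of vertices, $r\ne c$ lie in one component of $H-A$, and $K$ is a component of $H-A-c$ that is adjacent to $c$ and avoids $r$. Its type is the pair consisting of the* outside type, *that of $H-K$ with sources $A,r,c$, and the* inside type, *that of $K$ with sources $A,c$. A* loop *consists of two cuts $(A,r,c,K)$ and $(A,r,c',K')$ of the same type, with $c'\in K$ and $K'\subset K$.*

Let $c=d_0,d_1,\dots,d_\ell=c'$ be the vertices lying on all $c$–$c'$ paths in $H-A$, in their order. These are the *joints* of the loop, and $\ell$ is its *length*. The $j$-th *link* is induced by the sources $A,d_{j-1},d_j$ and those components of $H-A-d_{j-1}-d_j$ that are adjacent to both joints. The remaining vertices of $K\setminus K'$ form components of the graphs $H-A-d_j$ with $j\ge1$. These regions are the *twigs*.

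An *approximation* of the loop is the intersection $Q$ of $H[K\cup A\cup\{c\}]-K'$ with a large $H_i$. We take $i$ so large that $Q$ has the same joints as the loop. By (G1), we may also assume that $A\cup\{d_j\}$ blocks $r$ from $c'$ in $H_i$ for every $j<\ell$.

Approximations of loops of one type $\omega$ can be put in a *string* $O\,Q_1\cdots Q_m\,I$. Here $O$ and $I$ are finite graphs of the outside and inside types. All parts share $A$, and the last joint of each $Q_j$ is identified with the first joint of the next.

The part above any $Q_j$ has the outside type, and the part below has the inside type. The string is therefore a connected member of $\mathcal C$, and the blocking statements of each $Q_j$ hold in it. For such a statement, the joints above $d_j$ are connected to $r$, and those below to $c'$, by paths avoiding $A\cup\{d_j\}$. Consequently:

(3) *If $G'\in\mathcal C$ contains a string, then each joint separates, in $G'-A$, the joints above it from those below it.*

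**Lemma 4.** *Fix a type $\omega$ of loops.*

*(a) There is a periodic sequence of ages $a_1,a_2,\dots$ such that the $j$-th link of every loop of type $\omega$ has age $a_j$.*

*(b) Let $F$ be a finite subgraph of a twig of any loop of type $\omega$. In every loop of type $\omega$, and for each $j\ge1$, the region $K$ contains infinitely many copies of $F$ on the sources $A,d_j$, disjoint outside those sources.*

*Proof.* (a) Take two loops of lengths $\ell$ and $\ell'$, and repeat their sequences of link ages periodically. It suffices to show that the two sequences agree in their first $\ell\ell'$ places.

Suppose that, at some place, a link $P'$ of the second loop has a finite subgraph $F$ which is not in the age of the corresponding link $P$ of the first. Enlarge $F$ so that every component of its non-source part is adjacent to both joints. Let $H$ be the generic graph containing $P$. A copy of $F$ in $H$ on the sources of $P$ would lie in $P$. By (G2), for large $i$ no supergraph of $H_i$ in $\mathcal C$ contains such a copy.

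Write $H_i=O\,Q\,I$, where $Q$ approximates the first loop. Let $Q'$ be an approximation of the second loop containing $F$. Form all $2^m$ strings with $m$ pieces between $O$ and $I$, each piece being $Q^{\ell'}$ or $(Q')^{\ell}$. By Lemma 1, two different strings can be embedded with the same $O$ and $I$ so that their union is in $\mathcal C$. By (3), the joints of either string lie on all top-to-bottom paths avoiding $A$ in the other. Thus their sequences of joints coincide.

At a piece where the strings differ, a copy of $F$ therefore sits on the appropriate joints of a copy of $Q$. In the string containing this $Q$, choose paths avoiding $A$ from the top joint to $Q$, and from $Q$ to the bottom joint. The non-source vertices of $F$ avoid $O$, $I$ and all joints. By (3), they also avoid the two paths. Contracting these paths gives a member of $\mathcal C$ that contains $H_i$ together with the forbidden copy of $F$, a contradiction.

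(b) Enlarge $F$ so that its non-source part is connected and adjacent to its joint. Let $Q'$ be an approximation containing $F$, and let $H_i=O\,Q\,I$ belong to the other loop. The string $O\,Q\,(Q')^t\,Q\,I$ is in $\mathcal C$.

Keep $O$, $I$, the part of the first $Q$ above $d_j$, the part of the last $Q$ below $d_j$, and the $t$ copies of $F$. Contract a path avoiding $A$ between the two copies of $d_j$. It passes through all intervening joints and enters no twig. We obtain $H_i$ with $t$ disjoint copies of $F$ at $d_j$.

By (G2), $H$ contains infinitely many such copies. At most one uses $c$, and the others lie in $K$. □

It follows that $K$ has the same age as the following *model*. String together links of ages $a_1,\dots,a_\ell$ and put $K'$ at the end. At each of $d_1,\dots,d_\ell$, attach infinitely many copies of every twig of a loop of type $\omega$. Indeed, $K$ embeds in the model at the level of finite subgraphs. Conversely, a finite subgraph of the model embeds in $K$ if we place its link parts and its $K'$ part first, and then use fresh copies from (b).

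Call $K$ an *infinite loop* if it forms loops with nested regions $K_1\supset K_2\supset\cdots$ whose intersection is empty. It then has the age of the model with $\ell=\infty$ and no $K'$.

Let $p$ be the period in (a). As there are finitely many types, there is a constant $C$ with this property:

(4) *If $\ell>Cn$, a subgraph of the model with at most $n$ non-source vertices avoids, apart from $A$, some $p$ consecutive links and the twigs at their joints. This stretch can be removed or repeated without affecting the subgraph.*

### 3.3 A Quasi-Polynomial Construction

A *trunk* of a region $K$ is a non-empty connected induced subgraph $B$ of $K$ such that every component of $K-B$ has exactly one neighbour in $B$. These components are the *limbs*. Every region is a trunk of itself, with no limbs.

Let $A$ list the sources of $K$, let $\mathrm{td}_2(B)\le e$, and fix $r\in B$. For a block $\beta$ of $B$ containing an edge, let $c_\beta$ be its vertex nearest to $r$. Let $K_\beta$ be the component of $K-c_\beta$ containing $\beta-c_\beta$. Call $\gamma$ a *child* of $\beta$ if $c_\gamma\in\beta-c_\beta$. Choose $z_\beta\in\beta-c_\beta$ with $\mathrm{td}_2(\beta-c_\beta-z_\beta)<e$. The block structure gives three facts.

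- (B1) Each component of $K-r$ is a limb or some $K_\beta$ with $c_\beta=r$.
- (B2) Each component of $K_\beta-\beta$ is a limb or $K_\gamma$ for a child $\gamma$ of $\beta$.
- (B3) If $z_\beta\in Y\subseteq\beta-c_\beta$, each component of $K_\beta-Y$ either is a component of $K_\beta-\beta$, or has a trunk with $\mathrm{td}_2<e$ whose limbs are components of $K_\beta-\beta$.

If $c_\beta\ne r$, then $(A,r,c_\beta,K_\beta)$ is a cut, and I call its type the *type of $\beta$*. The *height* of $\beta$ is the number of types occurring at $\beta$ and its descendants. It is bounded by a constant.

For $\beta$ of type $\omega$, one of two things happens. There may be a block $\gamma$ of type $\omega$, equal to $\beta$ or descending from it, with no proper descendant of that type. Then $\gamma=\beta$ or $K_\beta,K_\gamma$ form a loop, and the children of $\gamma$ have smaller height than $\beta$. Otherwise there is an infinite descending sequence of blocks of type $\omega$, and $K_\beta$ is an infinite loop. The path of blocks from $\beta$ to $\gamma$, or along the infinite sequence, is the *spine*.

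**Lemma 5.** *The regions with at most $6D+3$ sources, in all generic graphs together, have only $n^{O(1)}$ different $n$-ages.*

*Proof.* I describe each $n$-age by $O(\log n)$ bits, using two reductions.

- (R1) By Lemma 3, the $n$-age of $K$ is determined by the edges on $X\cup Y$, the abundant types of $K-Y$, and the $n$-ages of the at most $q^2$ other components.
- (R2) By the model and (4), the $n$-age of the region $K$ of a loop is determined by its type, the $n$-age of $K'$, and $O(\log n)$ bits about $\ell$. For an infinite loop the type suffices.

Adding or removing sources with no neighbour in a region costs $O(1)$ bits.

I claim that if $K$ has a trunk with $\mathrm{td}_2\le e$, and all its limbs have descriptions of at most $s\ge\log n$ bits, then $K$ has one of $O(s)$ bits. Use induction on $e$, and within it describe the regions $K_\beta$ by induction on height.

If $K_\beta$ is an infinite loop, (R2) finishes the description. Otherwise (R2) reduces it to $K_\gamma$, where $\gamma$ ends the spine. By (B2), the components of $K_\gamma-\gamma$ are limbs or have smaller height. By (B3) and induction on $e$, all components of $K_\gamma-z_\gamma$ then have descriptions of $O(s)$ bits. Apply (R1).

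Blocks with $c_\beta=r$ are treated in the same way, omitting (R2). Finally, apply (R1) to $K-r$, using (B1). Both inductions have bounded depth, and each decrease of $e$ adds at most two sources. This proves the claim. The lemma follows by taking $K$ as its own trunk. □

**Lemma 6.** *There is a bottom graph with $n^{O(\log n)}$ vertices whose components belong to $\mathcal C$.*

*Proof.* Put $k=4D+2$. Let $s(n)$ be least such that every region with at most $k$ sources has a subgraph with at most $s(n)$ vertices and the same $n$-age. Clearly $s(0)\le k$. I show that $s(n)\le n^{O(1)}s(\lfloor n/2\rfloor)$ for $n\ge2$. The same construction gives a constant bound for $s(1)$.

In a finite graph of treewidth less than $D$, any vertex set $W$ has a *balanced separator* of at most $D$ vertices: each remaining component contains at most half of $W$. This also holds for finite $W$ in a region. Take separators in an exhausting chain of finite subgraphs, and pass to a subsequence on which each vertex's membership stabilizes.

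Let $K$ have sources $X$, with $|X|\le k$. Let $F$ be a subgraph with at most $n$ non-source vertices. Take balanced separators for $X$ and for the non-source vertices of $F$. Let $Y$ consist of their vertices in $K$, adding one vertex if necessary to make it non-empty. Then $|Y|\le2D+1$. Each component of $K-Y$ contains at most $n/2$ vertices of $F$ and has at most $k/2+2D+1=k$ neighbours.

By Lemma 5, the data in (R1) take only polynomially many values on the sets $Y$ arising in this way. For each value choose one such $Y$, and keep:

- the graph on $X\cup Y$;
- for each non-abundant component, a smallest subgraph with the same $\lfloor n/2\rfloor$-age;
- for each abundant type $\sigma$ and each $\lfloor n/2\rfloor$-age of a region of type $\sigma$, $n$ copies of a smallest subgraph of such a region with that $\lfloor n/2\rfloor$-age.

Lemma 3 places the last copies in $K$, disjoint from the other kept parts. All regions used have at most $k$ neighbours, since types record which sources are neighbours. Thus we keep $n^{O(1)}s(\lfloor n/2\rfloor)$ vertices in total. Every $F$ embeds, component by component, in the part kept for its value of the data. This proves the recurrence, so $s(n)=n^{O(\log n)}$.

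A generic graph is itself a region without sources. For each of the polynomially many $n$-ages of generic graphs, take a subgraph of at most $s(n)$ vertices having that $n$-age. Their disjoint union is the required graph. □

### 3.4 Forks

A *fork* consists of two loops with the same upper cut $(A,r,c,K)$, whose lower cuts satisfy $K'\cap K''=\emptyset$, $c'\notin K''$ and $c''\notin K'$. I allow $c'=c''$. Forks are what separate the two remaining growth rates.

**Lemma 7.** *If some generic graph has a fork, then $\mathcal C$ contains all trees and $b(n)=n^{\Omega(\log n)}$.*

*Proof.* A *gadget* is the intersection of $H[K\cup A\cup\{c\}]-K'-K''$ with a large $H_i$. It has entrance $c$ and exits $c',c''$. Put a gadget below $O$, and attach to each exit either another gadget or $I$, finitely often, always sharing $A$.

As for strings, the outside and inside types are preserved at every attachment. The resulting graphs are thus connected members of $\mathcal C$. They contain all binary trees as minors, because $K\setminus(K'\cup K'')$ is connected, contains both exits and is adjacent to $c$. Hence $\mathcal C$ contains all trees.

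In such a graph with $A$ removed, call a vertex a *joint* if it lies on all paths from the top entrance to some exit. The *ancestors* of a joint $v$ are the other vertices lying on all paths from the top to $v$. The proof of (3) shows that they still separate the top from $v$ in every supergraph in $\mathcal C$, with $A$ removed.

For each $g\in\{1,\dots,2^h\}^h$, define an assembly recursively. The empty sequence gives one gadget with $I$ at both exits. For $(g_1,g')$, chain $g_1$ gadgets through their first exits. Attach the assembly for $g'$ to both exits of the last gadget, and $I$ to all other free exits. With $O$ on top, this gives a graph $G_g$ with at most $C_1 4^h$ vertices.

Embed all $G_g$ in a bottom graph with $N=b(2C_1 4^h)$ vertices, and consider those having a given image of $O$. Any two have their union in $\mathcal C$. A vertex that is a joint in both therefore has the same ancestors in both. Their joints consequently form one rooted tree $T$ with at most $N$ vertices.

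At each inner vertex of $T$, choose a child with a largest subtree, and call the edges to the other children *light*. A root path has at most $\log_2N$ light edges.

Walk down $G_g$. At each of the $h$ gadgets met where both exits continue, the two routes separate into different children in $T$. Follow a route that begins there with a light edge. The depths of these $h$ edges, together with the $h$ choices of exit, determine $g$. There are at most $N$ possible final vertices, and at most $N$ subsets of the light edges above each. Hence

$$2^{h^2}\le N^{|V(O)|}\cdot N^2\cdot2^h.$$

So $\log N=\Omega(h^2)$, and monotonicity of $b$ completes the proof. □

**Lemma 8.** *If no generic graph has a fork, then $\mathcal C$ excludes a tree, and a bottom graph whose components belong to $\mathcal C$ can be computed in time polynomial in $n$.*

*Proof.* Define families $\mathcal F_j$ of finite graphs with sources. The members of $\mathcal F_0$ have no other vertices than their sources. The family $\mathcal F_{j+1}$ contains $\mathcal F_j$ and all results of the following operations.

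- (O1) Glue two members of $\mathcal F_j$, or rename or forget sources of one.
- (O2) String together at most $Cn$ copies of a member with sources $A,d,d'$, keeping $A$ and the two ends as sources.
- (O3) For a set $\Sigma$ of types with the same source names, glue $n$ copies of every member whose type is in $\Sigma$.

For fixed $j$, the family and the types of its members can be computed in polynomial time. Its members have pathwidth $O(\kappa j)$, by induction using decompositions in which every bag contains all sources.

For graphs with the same source names, write $P\sqsubseteq P'$ if the following holds for every finite $G$: whenever all finite subgraphs of the gluing of $P'$ and $G$ are in $\mathcal C$, the same is true for $P$ and $G$. This quasi-order respects gluing and forgetting. Graphs with the same age are equivalent in it, and a region is equivalent to every finite graph of its type. Taking a minor that preserves the sources moves downwards.

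Say that a finite graph $Z$ *covers* $P$ if $Z\sqsubseteq P$ and the $n$-age of $Z$ contains that of $P$. Covering also respects gluing and forgetting.

(5) *If regions with common sources all have covers in $\mathcal F_j$, their gluing has a cover in $\mathcal F_{j+O(1)}$.*

For types occurring at most $q$ times, use (O1). For any other type $\sigma$, use (O3) with all types $\sqsubseteq\sigma$. By (2), the result is below the gluing of the regions of type $\sigma$. It contains their joint $n$-age, since a subgraph with $n$ non-source vertices meets at most $n$ regions. This proves (5).

I now repeat the induction of Lemma 5. The claim is that if $K$ has a trunk with $\mathrm{td}_2\le e$, and its limbs have covers in $\mathcal F_j$, then $K$ has a cover in $\mathcal F_{j+O(1)}$. Statement (5) replaces (R1). It remains to replace (R2).

Let $\beta$ have type $\omega$, and let $\eta$ be a child of a spine block that is not itself on the spine. Neither $\eta$ nor a descendant has type $\omega$. For children of the final block $\gamma$ this holds by its choice, and in every other case such a block would give a fork. Thus $\eta$ has smaller height than $\beta$.

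By (B2) and induction on height, all twigs have covers at a bounded level above $j$. So do the links. To see this, make the chosen vertex $z$ of the link's block an additional source, unless it already is a joint. Then apply (B3), induction on $e$, and (5). The final region $K_\gamma$, if present, is treated in the same way. Each decrease of $e$ adds at most three sources.

Let $T$ be given by (O3) with all types that are $\sqsubseteq$ some twig of this loop. Take covers of the first $p$ links, or of all links if there are fewer, and attach $T$ at each lower joint. Repeat these periodically, using (O1) and (O2). If the length exceeds $Cn$, reduce it by multiples of $p$ until it first is at most $Cn$. Attach the cover of $K_\gamma$ at the end. For an infinite loop, use $Cn$ links and no final region.

The resulting graph is $\sqsubseteq$ the model, since shortening a string is a minor operation. The model has the age of $K_\beta$. By (4), our graph also contains the $n$-age of $K_\beta$. It is therefore a cover, and the induction is complete.

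Thus, for a constant $J$ independent of $n$, every generic graph has a cover in $\mathcal F_J$. Such a cover belongs to $\mathcal C$. Output the disjoint union of all sourceless members of $\mathcal F_J$ that belong to $\mathcal C$. This is a bottom graph. Since its pathwidth is bounded independently of $n$, the class $\mathcal C$ excludes a tree. □

We can now drop the assumption of tameness and state the main result.

**Theorem 2.** *For every proper minor-closed class $\mathcal C$ containing $K_1$, exactly one of the following holds.*

1. *$b(n)=n^{O(1)}$, and a bottom graph can be computed in time polynomial in $n$.*
2. *$b(n)=n^{\Theta(\log n)}$.*
3. *$b(n)=2^{\Theta(n)}$.*

*Case 3 holds if $\mathcal C$ contains all ladders. If case 3 does not hold, then case 1 holds iff $\mathcal C$ excludes a tree. In every case the upper bound is attained by a graph whose components belong to $\mathcal C$.*

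*Proof.* If $\mathcal C$ is not tame, case 3 holds. By Theorem 1 this includes all classes containing every ladder. If $\mathcal C$ is tame and there is a fork, Lemmas 6 and 7 give case 2, and $\mathcal C$ contains all trees. If there is no fork, Lemma 8 gives case 1, and $\mathcal C$ excludes a tree. □

Tameness was used only to exclude a ladder and to prove Lemma 4(a). So exponential size has exactly two causes: arbitrarily long ladders, or loops of one type whose link ages fail to follow a common periodic sequence.

If $\mathcal C$ is closed under disjoint unions, Theorem 2 also classifies its faithful universal graphs. Every such graph is a bottom graph. Conversely, $n$ copies of a bottom graph with components in $\mathcal C$ form a member of $\mathcal C$ containing all its $n$-vertex members.

## 4 Bottom Set Existence

It remains to pass from graphs back to atoms.

**Theorem 3.** *Fix a non-degenerate template as in Definition 1, and a proper minor-closed class $\mathcal C$ containing $K_1$. The least size of a bottom set for $E_{\mathcal C}$ and length $n$ is $n^{O(1)}$, $n^{\Theta(\log n)}$ or $2^{\Theta(n)}$, according as case 1, 2 or 3 of Theorem 2 holds. In the first case a bottom set can be computed in time polynomial in $n$.*

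*Proof.* Let $a$ be the largest arity. Take $n$ disjoint copies of a bottom graph for $an$, and regard their vertices as variables. Include every atom whose variables are pairwise equal or adjacent. The shape of a feature with at most $n$ atoms has at most $n$ components, each with at most $an$ vertices. So this is a bottom set, and it has $O(n\,b(an)^a)$ atoms.

For the converse, there is an integer $\lambda\ge1$ such that every $j$-vertex member of $\mathcal C$ has at most $\lambda j$ edges [12]. Fix a predicate $p_0$ of arity at least two. Represent a graph by all atoms $p(v,\dots,v)$ for its vertices $v$, and one atom $p_0(u,v,\dots,v)$ for each edge $uv$. Non-degeneracy makes this a feature with the given shape. For a graph with $j\le m$ vertices and at most $\lambda j+1$ edges, it has at most $C_2m$ atoms, where $C_2$ is a constant.

Let $\bot$ be a bottom set for length $C_2m$. Form a graph $U$ on the variables $v$ for which $\bot$ contains all atoms $p(v,\dots,v)$. Join distinct $u,v$ if $\bot$ contains $p_0(u,v,\dots,v)$ or $p_0(v,u,\dots,u)$. Every connected member of $\mathcal C$ with at most $m$ vertices embeds in $U$.

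Suppose that a connected subgraph of $U$ with $j\le m$ vertices is not in $\mathcal C$. It has a connected spanning subgraph outside $\mathcal C$ with at most $\lambda j+1$ edges. This yields a forbidden feature in $\bot$, a contradiction. Hence $U$ is a bottom graph, and $b(m)\le|\bot|$. The two inequalities give the theorem. □

**Example 1.** Path-shaped features have polynomial bottom sets, since a long path is a bottom graph. Tree-shaped features need size $n^{\Theta(\log n)}$, by the upper bound of [7] and Theorems 2 and 3. Every proper minor-closed restriction that admits all ladders needs exponential size. This includes outerplanarity, embeddability in a fixed surface, and any treewidth or pathwidth bound of at least two.

**Example 2.** The restriction from the introduction is the class of graphs in which no two cycles share an edge. It excludes the ladder with three rungs, but is still exponential. Consider the $2^m$ chains of $m$ cycles, each a triangle or a quadrilateral. In a graph of this class, the sequence of blocks between two given vertices is unique. So different chains must occupy different ordered pairs of end vertices in a bottom graph for $8m$. Hence $b(8m)^2\ge2^m$.

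**Example 3.** Theorem 2(1) of [15] announces, without proof, polynomial bottom sets for tree, root and chain features. With the condition imposed on all lengths up to $n$, this fails already for chains. Use the predicates `start(-X)`, `a(+X,-Y)`, `b(+X,-Y)` and `stop(+X)`. Two different chains of $m$ steps cannot share their `start` atom in a bottom set for length $2m+3$. Their union would be a feature in which some variable has two input occurrences. Such a bottom set therefore has at least $2^m$ atoms.

Two questions are left open. The proof gives no algorithm that determines, from the excluded minors of a ladder-free class, which case holds. It also does not treat templates with several types, whose languages need not be closed under contracting edges of the shape.
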